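# Tri-KV: Rate-Optimal KV Cache Quantization Before RoPE with Linear-Time Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Keys are often easier to compress before the rotary position embedding (RoPE) than after it, but a pre-RoPE decoder cannot be absorbed into a single query. Existing caches therefore either give up pre-RoPE correlations, as WUSH-KV does, or spend order $d^2$ operations on every cached key of dimension $d$. We prove that this choice is unnecessary. An orthogonal change of code basis makes any decoder triangular in frequency order, after which the absorbed query can be updated cheaply along the cache. The resulting cache, Tri-KV, approaches the Gaussian rate-distortion limit of the unrotated keys at every rate. The guarantee holds for every key sequence with the calibrated second moments and uses no noise model. A read takes $O(d)$ operations per key whenever the dimension and target precision are polynomial in the RoPE base. At high precision, we prove a matching lower bound on the overhead for readers that sweep the cache. We also show that every fixed post-RoPE transform can need $\Omega(d)$ times more memory.

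## 1 Introduction

A cached key is written once and read at every later decoding step. A key cache must therefore be both small and cheap to read. RoPE (Su et al., 2021) appears to put these goals in conflict.

Suppose that the unrotated key at position $s$ is stored as a code $z_s\in\mathbb R^r$ with a linear decoder $A\in\mathbb R^{d\times r}$. Its score against a query $q$ is $q^\top R_sAz_s$, where $R_s$ is the rotary matrix. Without $R_s$, one computes $A^\top q$ once and pays $r$ multiply-adds per key. With $R_s$, the absorbed query $A^\top R_s^\top q$ depends on the position, and recomputing it costs $dr$.

WUSH-KV (Chen et al., 2026b, Appendix A) sets out the options. Transforms that commute with RoPE and the normalization are trivial. Unrestricted pre-RoPE transforms require position-dependent work. The method therefore transforms keys after RoPE. This leaves two questions. How much compression does that placement lose? Is the loss the price of a fast read?

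We show that the loss can be a factor of order $d$, and that it can be avoided. The key observation is that a decoder does not have to commute with RoPE. It is enough for it to be *triangular* when the rotary pairs are ordered from fast to slow. Coordinate $a$ of the absorbed query then involves only pair $\lceil a/2\rceil$ and slower pairs. RoPE frequencies decay geometrically, so the necessary update rates form a convergent series. Unlike commutation, triangularity does not restrict the covariance that a decoder can represent.

The table shows the resulting read costs for RoPE base $\beta$ and accuracy $1/\mathrm{poly}(d)$.

| Cache | Pre-RoPE correlations | Operations per cached key |
|---|---|---|
| Fixed post-RoPE transform | lost on fast pairs (Theorem 3) | $d$ |
| Dense decoder, keys rebuilt | kept | $\Theta(dr)$ |
| Dense decoder, Theorem 1(a) | kept | $O(r\log d)$ |
| Triangular decoder, Theorem 1(b) | kept | $r+O(d\log d/\log\beta)$ |

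Our main result, Theorem 2, combines the last row with a quantizer that approaches Shannon's limit. Theorem 4 shows that an additive overhead is unavoidable for this kind of reader.

## 2 Related Work

**Pre-RoPE compression.** KVQuant (Hooper et al., 2024) quantizes unrotated keys channel by channel. Palu (Chang et al., 2025) stores low-rank codes and rebuilds the keys. Laus et al. (2026) combine a dense transform with reverse water-filling under a white-noise model. Wertheimer et al. (2026) and Krishnan and Schulz (2026) observe that RoPE flattens the key spectrum. Wazir Mohamed et al. (2026) find that removing the key mean after RoPE leaves about twice the error of removing it before.

**Avoiding reconstruction.** DeepSeek-V2 (DeepSeek-AI, 2024) uses a separate rotary key because RoPE blocks absorption. Szecsenyi et al. (2026) meet the same obstacle. TransMLA (Meng et al., 2025) modifies the rotary structure of the model. Other methods restrict the decoder to commuting codebooks (Li et al., 2025), whole rotary pairs (Tenison et al., 2026), or static decoders compatible with a latent rotation (Gao et al., 2026). WUSH-KV applies the WUSH transform (Chen et al., 2026a) after RoPE. To our knowledge, no earlier cache attains the pre-RoPE rate-distortion limit with a linear-time read.

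**Classical tools.** Our reader uses the Gaussian gridding of Dutt and Rokhlin (1993) and multirate interpolation (Crochiere and Rabiner, 1983). Alman and Song (2025) use the FFT for a different RoPE problem, all-pairs attention with bounded entries. Our writer follows predictive and triangular coding (Phoong and Lin, 2000; Zamir et al., 2008; Derpich et al., 2008), whose error feedback also appears in GPTQ (Frantar et al., 2023). Unbiased random codebooks appear in Leconte et al. (2021). The new step is to align the triangular structure with the rotary frequencies, so that one decoder is both rate-optimal and fast to read.

## 3 Background on Rotary Key Caches

**Rotary keys.** Fix a head of even dimension $d$. Let $x_0,\dots,x_{S-1}\in\mathbb R^d$ be its keys after normalization and before RoPE. The matrix $R_s$ rotates pair $j$, made of coordinates $2j-1$ and $2j$, by the angle $s\omega_j$. *Standard RoPE* with base $\beta$ has

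$$
\omega_j=2^{-(j-1)/\rho},\qquad \rho=\frac{d}{2\log_2\beta}.
$$

Thus $\rho$ is the number of pairs per octave. It is about $3.2$ for $d=128$ and $\beta=10^6$. We assume $\rho\ge1$. The upper bounds need only

$$
0\le\omega_j\le 2^{-\lfloor (j-1)/\rho\rfloor}. \tag{1}
$$

This condition survives slowing down or removing rotations. To code $n_{\rm kv}$ heads jointly, stack their pairs and sort them by frequency. Then (1) holds with $n_{\rm kv}\lceil\rho\rceil$ in place of $\rho$.

**The loss.** Let $\hat k_s$ be the reconstruction of $R_sx_s$, and put $\hat x_s=R_s^\top\hat k_s$. A query $R_t\tilde q$ sees the score error $(R_{t-s}\tilde q)^\top(\hat x_s-x_s)$. Averaging its square over calibration queries and offsets gives

$$
\ell=\frac1S\sum_s(\hat x_s-x_s)^\top H(\hat x_s-x_s).
$$

This is the shift-invariant version of the quadratic loss in WUSH-KV. We allow any $H\succ0$.

**The rate-distortion limit.** Let $M\succeq0$ be the calibrated second moment of the unrotated keys. Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $H^{1/2}MH^{1/2}$. For a target $0<D<\operatorname{tr}(HM)$, define $\theta$, $r$, $\mathcal R$ and $\kappa$ by

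$$
D=\sum_i\min(\sigma_i^2,\theta),\qquad r=\#\{i:\sigma_i^2>\theta\},\qquad
\mathcal R(D)=\frac12\sum_{i\le r}\log_2\frac{\sigma_i^2}{\theta},\qquad
\kappa=\frac{\|H\|\operatorname{tr}M}{D}.
$$

If the keys are independent $\mathcal N(0,M)$ vectors, every prefix-free code with $\mathbb E\ell\le D$ uses at least $\mathcal R(D)$ expected bits per key (Cover and Thomas, 2006, Chapter 10). This holds regardless of computational cost.

**Readers.** A read takes $q$ and returns all $S$ scores $q^\top\hat k_s$. A real arithmetic operation, a multiply-add, or a bit-field extraction counts as one operation. Constants that depend on neither keys nor query are precomputed.

**Definition 1.** A *sweeping reader* of width $n$ is given by matrices $A_0,\dots,A_{S-1}\in\mathbb R^{d\times n}$, fixed before the keys are seen. At position $s$, it holds $A_s^\top q$ in $n$ registers and returns their inner product with a code vector $z_s$. Thus $\hat k_s=A_sz_s$. A *refresh* is a change of one column between consecutive positions.

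We charge the reader $n$ multiply-adds per key, plus the work of computing its registers, with at least one operation per refresh. A fixed post-RoPE transform is a sweeping reader with no refreshes.

## 4 Tri-KV

We first describe the reader. We then construct the transforms and quantizer, state the main guarantee, and discuss concrete costs.

### 4.1 Reading a Pre-RoPE Cache

Call $A\in\mathbb R^{d\times r}$, with $r\le d$, *triangular* if $A_{ia}=0$ for $i<a$.

**Theorem 1.** *Let $A\in\mathbb R^{d\times r}$ with $r\le d$, and let $0<\epsilon\le1/2$. There is a sweeping reader of width $r$ with*

$$
\|A_s-R_sA\|_F\le\epsilon\|A\|_F\qquad\text{for every }s.
$$

*After a startup of $O(rd\log^3(d/\epsilon))$ operations per query, its amortized cost per key is*

*(a) $O\big(r\log(d\log(2/\epsilon))\big)$ for arbitrary $A$ and arbitrary frequencies;*

*(b) $r+O\big(\rho\log(d/\epsilon)\big)$ if $A$ is triangular and (1) holds.*

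Appendix A gives the proof. Part (a) reads any linearly decoded pre-RoPE cache without changing its codes. In particular, WUSH itself can be placed before RoPE at a logarithmic overhead.

For part (b), the QR factorization of $A^\top$ gives an orthogonal $O$ such that $AO$ is triangular. An unquantized latent cache can store $O^\top z_s$ by folding $O$ into its weights. For a quantized cache, the change of basis affects the rounding. We next show that it need not cost any rate.

### 4.2 Tri-KV Transforms

Let $U\in\mathbb R^{d\times r}$ hold the leading $r$ orthonormal eigenvectors of $H^{1/2}MH^{1/2}$. Put $\Lambda=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)$ and $\Gamma=(\Lambda-\theta I)^{1/2}$. Choose an orthogonal $O$ that makes $A$ below triangular, and define

$$
A=H^{-1/2}U\Gamma O,\qquad
T=O^\top\Gamma\Lambda^{-1}U^\top H^{1/2},\qquad
\Sigma=\theta\,O^\top\Lambda^{-1}O=L\operatorname{diag}(\delta_1,\dots,\delta_r)L^\top. \tag{2}
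$$

Here $L$ is unit lower triangular. Since $0\prec\Sigma\prec I$, every $\delta_a$ lies in $(0,1)$.

WUSH also has a free orthogonal factor, which it sets to a Hadamard matrix to balance the coordinates. Tri-KV spends this freedom on triangularity. Error feedback and unequal rates then handle the unbalanced coordinates.

### 4.3 Quantizer and Near-Optimality

Keys are flushed in batches of $m$, where $m=1$ or $m\ge3$. An incomplete batch waits in full precision, so we assume that $m$ divides $S$.

Coordinate $a$ has its own independent, unbiased quantizer $\mathcal Q_a$ on $\mathbb R^m$. It is given by Lemma 2 with $\delta=\delta_a$. For $m=1$, it is stochastic rounding to an integer grid. For $m\ge3$, it stores a rounded norm and an index into a table of unit vectors.

> **Algorithm 1: Tri-KV**
>
> *Write*, given a batch $X\in\mathbb R^{d\times m}$. For $a=1,\dots,r$:
>
> 1. Set $v_a=(TX)_{a,:}+\sum_{a'<a}L_{aa'}e_{a'}$.
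> 2. Store the code of $\mathcal Q_a(v_a)$.
> 3. Set $e_a=\mathcal Q_a(v_a)-v_a$.
>
> *Read*, given $q$. The vectors $z_s$ are the columns of the matrix with rows $\mathcal Q_a(v_a)$. Apply the reader of Theorem 1(b) with $\epsilon=\eta/(3\sqrt{d\kappa})$.

**Theorem 2.** *Assume (1), and fix $M$, $H$, $D$ and $0<\eta\le1$. Let the keys be any deterministic or random sequence, independent of the quantizers' randomness, with $S^{-1}\sum_s\mathbb E\,x_sx_s^\top\preceq M$. Then Tri-KV has the following guarantees.*

*(a) Its loss satisfies $\mathbb E\ell\le(1+\eta)D$.*

*(b) Its expected number of bits per key, including all scales, is at most*

$$
\mathcal R(D)+r\,\frac{3\log_2m+9}{m}.
$$

*(c) After a startup of $O(rd\log^3(d\kappa/\eta))$ operations per query, its expected amortized read cost per key is*

$$
r+O\Big(\frac rm+\rho\log\frac{d\kappa}{\eta}\Big).
$$

Appendix B gives the proof. The storage bound is essentially the best possible. Dividing every modal distortion by $1+\eta$ shows that

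$$
\mathcal R(D)\le\mathcal R((1+\eta)D)+\tfrac d2\log_2(1+\eta).
$$

Hence no cache with guarantee (a), however slow, can improve on (b) by more than $O(\eta+m^{-1}\log(2m))$ bits per coordinate.

For standard RoPE, the last term in (c) is

$$
O\Big(d\,\frac{\log(d\kappa/\eta)}{\log\beta}\Big).
$$

The read is therefore linear in $d$ whenever $d\kappa/\eta\le\beta^{O(1)}$. If $\log(d\kappa/\eta)=o(\log\beta)$ and $m\to\infty$, it costs $r+o(d)$.

### 4.4 Storage and Computation Costs

Writing a key takes $O(dr)$ operations, plus the table search when $m\ge3$. Each table has at most $16m^2(d\kappa)^{(m-1)/2}$ vectors. Tables and transforms do not depend on $S$ and are not counted as cache bits.

Theorem 1 uses FFTs, but triangularity helps without them. For standard RoPE, cut the positions into runs of length $1+\lfloor2\epsilon/\omega_j\rfloor$ for pair $j$. Within a run, rotate that pair by the angle at the run's midpoint. The resulting matrix satisfies $\|\tilde R_s-R_s\|\le\epsilon$.

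Now maintain $A^\top\tilde R_s^\top q$. When pair $j$ enters a new run, rotating it and forming its change takes six operations. Only the first $2j$ registers depend on it, and each needs two multiply-adds. After an $O(dr)$ startup, the cost per key is at most

$$
r+\sum_j(4j+6)\min\Big(1,\frac{\omega_j}{2\epsilon}\Big).
$$

Take $d=r=128$, $\beta=10^6$ and $\epsilon=0.05$. The first eleven terms sum to $330$ and the rest to less than $339$. The read takes fewer than $800$ operations per key, compared with $16{,}384$ for a dense reconstruction. The former is paid per query head, while the latter can be shared within a query group.

## 5 Lower Bounds

In this section, RoPE is standard, $H=I$, and $\mathbb E\,x_sx_s^\top=M$ for every $s$. The code vectors may be arbitrary functions of the keys. Appendix C gives the proofs.

### 5.1 The Cost of a Fixed Transform

Let $p_j$ be the trace of the $j$th diagonal $2\times2$ block of $M$. Let $J$ be the number of pairs with $S\omega_j\ge19\rho$.

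**Theorem 3.** *For every $M$, a sweeping reader of width $n\le2J$ with no refreshes has expected loss at least one quarter of the sum of the $2J-n$ smallest entries of $(p_1,p_1,\dots,p_J,p_J)$.*

This bound holds however strongly the keys are correlated. For $d=128$, $\beta=10^6$ and $S=2^{15}$, it covers $2J=60$ coordinates.

For an extreme case, take $M=\mathbf 1\mathbf 1^\top$ and $S\ge19\rho\beta$. Then $J=d/2$ and every $p_j=2$. Loss $d/4$ requires $n\ge d/2$, and hence $d/2$ bits per key in any format with at least one bit per code coordinate. Theorem 2 with $D=d/8$ and $\eta=m=1$ attains the same loss with fewer than $11$ bits, for every $d$.

### 5.2 The Cost of Refreshes

**Theorem 4.** *Let $r$ be even, with $2\rho\le r\le d/2$, and let*

$$
M=\begin{pmatrix}I_r&I_r\\ I_r&I_r\end{pmatrix}\oplus0.
$$

*Consider a sweeping reader of width $n$ with $u$ refreshes per key on average and $\mathbb E\ell\le D<1/144$. For every power of two $P\ge2$ that divides $S$,*

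$$
n+\lceil uP\rceil\ge r+\min\Big\{r,\ \rho\log_2\frac{P^2}{144D}\Big\}. \tag{3}
$$

*In particular, if $S$ is even, $\kappa\ge(72d)^2$ and $\rho\log_2\kappa\le r$, then*

$$
n+u\ge r+\tfrac14\rho\log_2\kappa-\tfrac12.
$$

Theorem 1(b) with $\epsilon=(d\kappa)^{-1/2}$ reads these rank-$r$ keys with loss at most $D$ and cost $r+O(\rho\log\kappa)$. In this range, the optimal cost of a sweeping reader is therefore $r+\Theta(\rho\log\kappa)$.

## 6 Conclusion

A fast read does not require a post-RoPE transform. A decoder that is triangular in frequency order approaches the Gaussian rate-distortion limit of the unrotated keys. It can be read with one multiply-add per code coordinate and an additive overhead, whose order is optimal for sweeping readers at high precision.

The results concern operation counts and a quadratic loss. We have not measured latency or model accuracy. Approaching the limit uses tables exponential in $m$ and rates that vary by coordinate. If the base stays fixed while $d$ grows, the read bound at polynomial precision is $O(d\log d)$. Efficient kernels and lower bounds beyond sweeping readers remain open.

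## Appendix A. Fast Reads Through RoPE

Each coordinate of the absorbed query is an exponential sum in the position. We first evaluate one such sum. We then use triangularity to evaluate most of the sums on coarse grids.

### A.1 Exponential sums

The next lemma is Gaussian gridding (Dutt and Rokhlin, 1993). We include a proof with the constants that we need.

**Lemma 1.** *Fix real numbers $\nu_1,\dots,\nu_{d/2}$ and an integer $b\ge1$. Given $c\in\mathbb C^{d/2}$, the sums $\sum_jc_je^{\mathrm i\nu_jn}$ for $0\le n<N$ can be computed to within $2^{-9b}\|c\|_1$ in $O((N+db)\log(db))$ operations. The outputs are linear in $c$.*

*Proof.* Let $B$ be the least power of two with $B\ge db$, and put $w(x)=e^{-bx^2/B^2}$. Poisson summation gives

$$
\sum_{k\in\mathbb Z}w(n+4Bk)e^{\mathrm i\nu(n+4Bk)}
=\frac14\sqrt{\frac\pi b}\sum_{l\in\mathbb Z}
\exp\Big(-\frac{\pi^2(l-2B\nu/\pi)^2}{16b}\Big)e^{2\pi\mathrm iln/(4B)}.
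$$

Let $0\le n<B$. On the left, the terms with $k\ne0$ have total modulus at most

$$
2\sum_{k\ge1}e^{-9bk^2}\le3e^{-9b}.
$$

On the right, use $(4b+k)^2\ge16b^2+8bk$. The terms with $|l-2B\nu/\pi|>4b$ have total modulus at most

$$
\tfrac12\sqrt\pi\,e^{-\pi^2b}\sum_{k\ge0}e^{-\pi^2k/2}\le e^{-9b}.
$$

Drop both sets of terms and divide by $w(n)\ge e^{-b}$. This expresses $e^{\mathrm i\nu n}$ through at most $8b+1$ grid frequencies, with error at most $4e^{-8b}\le2^{-9b}$.

Accumulate the weights for all $j$, multiplied by $c_j$, in an array indexed modulo $4B$. This takes $O(db)$ operations. One FFT and the divisions by $w(n)$ give $B$ outputs. For the next block, multiply each $c_j$ by $e^{\mathrm i\nu_jB}$ and repeat. ∎

### A.2 Proof of Theorem 1

Put $b=\lceil\log_2(1/\epsilon)\rceil+1\ge2$, so that $2^{1-b}\le\epsilon$. Fix a column $\alpha$ of $A$, and identify each rotary pair with a complex number. The corresponding register should hold

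$$
f(s)=q^\top R_s\alpha=\operatorname{Re}\sum_jc_je^{\mathrm i\omega_js},
\qquad c_j=\overline{q_j}\,\alpha_j,\qquad \|c\|_1\le\|q\|\|\alpha\|.
$$

We will compute an approximation $\tilde f(s)$ that is linear in $q$ and has error at most $\epsilon\|c\|_1$. By linearity, $\tilde f(s)=q^\top\tilde\alpha_s$ for a fixed vector $\tilde\alpha_s$. The error bound holds for every $q$, so $\|\tilde\alpha_s-R_s\alpha\|\le\epsilon\|\alpha\|$. These vectors are the columns of $A_s$. Summing their squared errors gives the Frobenius bound.

For part (a), apply Lemma 1 to every column.

For part (b), give column $a$ the *level* $g=\lfloor(\lceil a/2\rceil-1)/\rho\rfloor$. Each level has at most $2\lceil\rho\rceil$ columns. By triangularity and (1), a column of level $g$ involves only frequencies at most $2^{-g}$. As a function of a real variable, $f$ therefore satisfies

$$
|f^{(t)}|\le2^{-gt}\|c\|_1\qquad\text{for every }t\ge0. \tag{4}
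$$

*1. Fast columns: $g\le1$.* Apply Lemma 1 at every position. The amortized cost is $O(\log(db))$ per key and column.

*2. Intermediate columns: $2\le g<b$.* Put

$$
h=\min\{g^2,\lfloor2^{g/2}\rfloor\},\qquad t=\lceil2b/g\rceil\le b,\qquad F(x)=f(hx).
$$

Use Lemma 1 to compute approximations $\tilde F(n)$ at the integers $0\le n<S/h+t$. Write a position as $s=h(n+x)$ with $x\in\{0,1/h,\dots,(h-1)/h\}$. With $\Delta$ the forward difference, set

$$
\tilde f(s)=\sum_{i<t}\binom xi\Delta^i\tilde F(n).
$$

This is polynomial interpolation at $n,\dots,n+t-1$. For $0\le x\le1$, we have $|\binom xi|\le1$. With exact samples, the interpolation remainder and (4) bound the error by

$$
\sup|F^{(t)}|\le(h2^{-g})^t\|c\|_1\le2^{-b}\|c\|_1.
$$

Errors in the samples are amplified by at most $\sum_{i<t}2^i\le2^b$. The total error is at most $(2^{-b}+2^{-8b})\|c\|_1\le\epsilon\|c\|_1$.

For each fixed $x$, the interpolation is a convolution with a fixed filter of length $t$. Blockwise FFT convolution computes it in $O((S/h+t)\log(2t))$ operations. There are $h$ values of $x$. Since $t\le3b/g$, the amortized cost per key and column is

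$$
O\big(h^{-1}\log(db)+\log(6b/g)\big).
$$

Since $ht\le3b^2$, the convolutions add a startup of $O(b^2\log b)$.

*3. Slow columns: $g\ge b$.* Put $h=2^{g-b}$. Use Lemma 1 at the multiples of $h$, and leave the register unchanged between them. By (4), the error is at most $(h2^{-g}+2^{-9b})\|c\|_1\le\epsilon\|c\|_1$. The amortized cost is $O(2^{b-g}\log(db))$ per key and column.

The levels that need a refresh at a given position form an initial segment. Finding them does not require inspecting the other registers.

*4. Sum over the levels.* The sum of $h^{-1}$ over the levels is bounded by an absolute constant in both Step 2 and Step 3. Moreover,

$$
\sum_{g=1}^{b}\log\frac{6b}{g}=\log\frac{(6b)^b}{b!}=O(b).
$$

All registers together therefore cost

$$
O\big(\rho\,(\log(db)+b)\big)=O\big(\rho\log(d/\epsilon)\big)
$$

operations per key. The inner product with $z_s$ adds $r$. The startup per column is $O(db\log(db)+b^2\log b)=O(d\log^3(d/\epsilon))$. ∎

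## Appendix B. Near-Optimality of Tri-KV

We first construct an unbiased quantizer with nearly optimal rate. Unbiasedness makes the errors of successive coordinates uncorrelated, so the rest of the proof needs only second moments.

### B.1 An unbiased quantizer

**Lemma 2.** *Let $0<\delta<1$, and let $m=1$ or $m\ge3$. There is a randomized quantizer $\mathcal Q$ on $\mathbb R^m$ with a prefix-free code such that $\mathbb E\mathcal Q(v)=v$ for every $v$. If $v$ is random, independent of $\mathcal Q$, and $\mathbb E\|v\|^2\le m(1-\delta)$, then*

$$
\mathbb E\|\mathcal Q(v)-v\|^2\le m\delta,\qquad
\mathbb E[\text{code length}]\le\frac m2\log_2\frac1\delta+3\log_2m+9.
$$

*The output is a scalar times a table vector, and its code is parsed in $O(1)$ expected operations.*

*Proof.* *1. The direction.* For $m\ge3$, draw $N=\lceil15m^2\delta^{-(m-1)/2}\rceil$ independent uniform unit vectors $c_1,\dots,c_N$. Let $c_*$ maximize $\langle c,v\rangle$ over the vectors $\pm c_i$. For $v\ne0$, rotational invariance gives

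$$
\mathbb Ec_*=\mu\frac{v}{\|v\|},\qquad \mu=\mathbb E\sqrt{1-\xi},\qquad \xi=\min_i(1-c_{i,1}^2).
$$

We claim that

$$
\mu^2\ge1-\delta+\delta/m. \tag{5}
$$

Let $V_m$ be the volume of the unit ball in $\mathbb R^m$, so that $V_m\le2V_{m-1}$. For $0\le x\le1$, the two caps on which $1-c_{i,1}^2\le x$ each project onto a ball of radius $\sqrt x$. Their total probability is therefore at least

$$
\frac{2V_{m-1}x^{(m-1)/2}}{mV_m}\ge\frac{x^{(m-1)/2}}m.
$$

Put $x_0=\delta(1-2/m)$. Since $(1-2/m)^{(m-1)/2}\ge e^{-2}$, we have $Nx_0^{(m-1)/2}/m\ge2m$. Hence $\mathbb P(\xi>x)\le e^{-2mx/x_0}$ for $x\ge x_0$. Integration gives $\mathbb E(\xi-x_0)_+\le\delta/(2m)$.

With $y=\sqrt{1-x_0}$, we have $\sqrt{1-\xi}\ge y-(\xi-x_0)_+/y$ pointwise. Consequently,

$$
\mu^2\ge2\mu y-y^2\ge1-x_0-\delta/m,
$$

which is (5). For $m=1$, use the table $\{1\}$. Then $\mu=1$, and (5) also holds.

*2. The norm.* Round $\|v\|/(2\sqrt\delta)$ to a neighboring integer $K$, without bias and independently of the table. Set

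$$
\mathcal Q(v)=2\sqrt\delta\,K\,c_*/\mu.
$$

This is unbiased, and the rounded norm has variance at most $\delta$. By (5),

$$
\mathbb E\|\mathcal Q(v)-v\|^2
\le(\mu^{-2}-1)\mathbb E\|v\|^2+\mu^{-2}\delta
\le\frac{m(1-\delta)+\delta}{\mu^2}-m(1-\delta)\le m\delta.
$$

*3. The code.* The signed index takes at most $\frac{m-1}2\log_2(1/\delta)+2\log_2m+6$ bits. Write the lowest $\lceil\frac12\log_2(m/\delta)\rceil$ bits of $K$ in binary and the remaining quotient in unary. Since $\mathbb EK\le\frac12\sqrt{m/\delta}$, the quotient has mean at most $1/2$. Thus $K$ takes at most $\frac12\log_2(m/\delta)+\frac52$ expected bits and is parsed in $O(1)$ expected operations. Adding the two lengths proves the lemma. ∎

### B.2 Proof of Theorem 2

Concatenate the batches. Then $X$ has $S$ columns, and $v_a$ and $e_a$ are rows of length $S$. Let $E$ have rows $e_a$, and let $Z$ have columns $z_s$. Algorithm 1 gives

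$$
Z=TX+LE.
$$

*1. Bound the rounding errors.* The row $v_a$ is determined by the keys and the quantizers with smaller index. Conditionally on these, $e_a$ has mean zero. The rows of $E$ are therefore uncorrelated with each other and with $X$.

We show by induction that $\mathbb E\|e_a\|^2\le S\delta_a$. By (2), $TMT^\top=I-\Sigma$. The induction hypothesis gives

$$
\frac1S\mathbb E\|v_a\|^2\le1-\Sigma_{aa}+\sum_{a'<a}L_{aa'}^2\delta_{a'}=1-\delta_a.
$$

Lemma 2, applied to a uniformly random batch of $v_a$, completes the induction. It follows that

$$
\frac1S\mathbb E[LEE^\top L^\top]\preceq\Sigma,\qquad \frac1S\mathbb E\|Z\|_F^2\le r. \tag{6}
$$

*2. Count the bits.* The same application of Lemma 2 bounds the expected bits per key by

$$
\frac12\sum_a\log_2\frac1{\delta_a}+r\,\frac{3\log_2m+9}m.
$$

We have $\prod_a\delta_a=\det\Sigma=\prod_{i\le r}\theta/\sigma_i^2$. The first term is therefore $\mathcal R(D)$, whatever $O$ is. This proves (b).

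Also, $\delta_a\ge\lambda_{\min}(\Sigma)=\theta/\sigma_1^2\ge1/(d\kappa)$. This gives the table size in Section 4.4.

*3. Bound the loss with exact rotations.* Write $AZ-X=(AT-I)X+ALE$. The cross term has mean zero. By (2),

$$
H^{1/2}ATH^{-1/2}=U(I-\theta\Lambda^{-1})U^\top.
$$

The second-moment assumption bounds the loss of the first term by

$$
\sum_{i\le r}\theta^2/\sigma_i^2+\sum_{i>r}\sigma_i^2.
$$

By (6), the loss of the second term is at most

$$
\operatorname{tr}(A^\top HA\Sigma)=\sum_{i\le r}\big(\theta-\theta^2/\sigma_i^2\big).
$$

The two bounds sum to $D$.

*4. Include the reader's error.* We have

$$
\hat x_s-x_s=(Az_s-x_s)+R_s^\top(A_s-R_sA)z_s.
$$

Equation (2) gives $AA^\top\preceq M$, so $\|A\|_F^2\le\operatorname{tr}M$. By Theorem 1 and (6), the expected loss of the last term is at most

$$
\|H\|\,\epsilon^2\,r\operatorname{tr}M\le\eta^2D/9.
$$

The triangle inequality in $L^2$ gives $\mathbb E\ell\le(1+\eta/3)^2D\le(1+\eta)D$. This proves (a).

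*5. Count the read operations.* At the start of a batch, parse its $r$ codes in $O(r)$ expected operations. Each gives a scalar and a table vector. Keep the product of that scalar with the corresponding register, and recompute it only at a batch boundary or a refresh. Each score then takes $r$ multiply-adds with table entries. Theorem 1(b) bounds the remaining work and proves (c). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Averaging over a window

Write $\bar M_P=P^{-1}\sum_{s<P}R_sMR_s^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

**Lemma 3.** *If $P$ divides $S$, a sweeping reader of width $n$ with $u$ refreshes per key satisfies*

$$
\mathbb E\ell\ge\sum_{i>n+\lceil uP\rceil}\lambda_i(\bar M_P).
$$

*Proof.* Split the positions into windows of length $P$. In a window with $k$ refreshes, all reconstructed keys lie in a fixed subspace of dimension at most $n+k$. The average second moment of the rotated keys in that window is orthogonally similar to $\bar M_P$. By Ky Fan's principle, the window's loss is at least $\sum_{i>n+k}\lambda_i$.

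This sum, interpolated linearly in $k$, is convex and nonincreasing. The average of $k$ over the windows is at most $uP$. Jensen's inequality finishes the proof. ∎

### C.2 Proof of Theorem 3

We use the following large sieve inequality. It follows from Theorem 1 of Montgomery and Vaughan (1974) by summing a geometric series. If the frequencies $\nu_l$ are $\chi$-separated modulo $2\pi$, then

$$
\sum_{s<S}\Big|\sum_lc_le^{\mathrm i\nu_ls}\Big|^2\ge\Big(S-\frac{2\pi}\chi\Big)\sum_l|c_l|^2.
$$

The frequencies $\pm\omega_1,\dots,\pm\omega_J$ are separated by at least $\omega_J\ln2/\rho\ge4\pi/S$. For $y$ supported on the first $J$ pairs, complex notation gives

$$
y^\top R_sx=\frac12\sum_{j\le J}\big(\overline{y_j}x_je^{\mathrm i\omega_js}+y_j\overline{x_j}e^{-\mathrm i\omega_js}\big).
$$

Apply the inequality and average over a vector $x$ with second moment $M$. This gives

$$
y^\top\bar M_Sy\ge\frac14\sum_{j\le J}p_j|y_j|^2.
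$$

By interlacing, for $i\le2J$, the eigenvalue $\lambda_i(\bar M_S)$ is at least one quarter of the $i$th largest entry of $(p_1,p_1,\dots,p_J,p_J)$. Apply Lemma 3 with $P=S$ and $u=0$. ∎

### C.3 Proof of Theorem 4

The matrix $M$ couples pair $j$ only with pair $j+r/2$, for $j\le r/2$. Put $\nu_j=\omega_j-\omega_{j+r/2}$. Since $r/2\ge\rho$, we have $\omega_j/2\le\nu_j\le1$.

The corresponding $4\times4$ block of $\bar M_P$ has eigenvalues $1\pm\phi_j$, each twice, where

$$
\phi_j=\Big|\frac1P\sum_{s<P}e^{\mathrm i\nu_js}\Big|
=\prod_{i=0}^{\log_2P-1}\big|\cos(2^i\nu_j/2)\big|.
$$

Take the largest $i$ in this product with $2^i\nu_j\le1$. Then $2^i\nu_j\ge\frac14\min(1,P\omega_j)$. Since $1-\cos(x/2)\ge x^2/9$ on $[0,1]$,

$$
1-\phi_j\ge\frac{\min(1,P\omega_j)^2}{144}.
$$

This exceeds $D$ whenever $P\omega_j>12\sqrt D$. At least $\min\{r/2,\ \rho\log_2(P/(12\sqrt D))\}$ indices satisfy that condition.

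The $r$ eigenvalues $1+\phi_j$ also exceed $D$. The number of eigenvalues above $D$ is therefore at least the right side of (3). None of them can occur in the tail sum of Lemma 3, which proves (3).

For the last claim, note that $n\ge r$. Otherwise every position would incur expected loss at least $2$, the smallest nonzero eigenvalue of $M$. Here $\kappa=2r/D$, so (3) with $P=2$ gives

$$
n+2u+1\ge r+\min\Big\{r,\ \rho\log_2\frac{\kappa}{72r}\Big\}\ge r+\tfrac12\rho\log_2\kappa.
$$

Averaging this inequality with $n\ge r$ completes the proof. ∎
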